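\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algpseudocode}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sall}{\mathcal S_{\mu,L}}
\newcommand{\Slas}{\mathcal S_{\mu,L}^{\rm LAS}}
\newcommand{\Ssym}{\mathcal S_{\mu,L}^{\rm sym}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{RSC: A Randomized Gradient Method with the Chebyshev Rate under Local Asymptotic Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Chebyshev Rate under Local Asymptotic Symmetry}
\institute{}
\maketitle

\begin{abstract}
Two randomized gradient methods, RSC and RSC$^+$, are constructed for smooth strongly convex functions with condition number $\kappa$. If the Bregman divergence is symmetric at the minimizer, RSC attains in mean square the error bound that the Chebyshev iteration attains on quadratics, up to a factor arbitrarily close to one. If the symmetry holds only asymptotically, RSC$^+$ converges almost surely with leading-order rate $1-4/\sqrt\kappa$. This improves the rate $1-2\sqrt{2/\kappa}$ of the HNAG$^{++}$ method of Chen and Xu on the same class. No second derivative is assumed, and all estimates are independent of the dimension. Randomization is necessary: in high dimension no deterministic first-order method improves on HNAG$^{++}$ to leading order. The deterministic and randomized oracle complexities of the symmetric class therefore differ asymptotically by a factor $\sqrt2$.
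\end{abstract}

\section{Introduction}
Let $\mathcal H$ be a real Hilbert space, for instance $\mathbb R^d$ or $\ell^2$. We study the problem
$$
\min_{x\in\mathcal H}f(x),\qquad f\in\Sall,
$$
where $0<\mu<L$ and $\Sall$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient. Write $x^\star$ for the minimizer and $\kappa=L/\mu$. All rates refer to the squared distance. If $z_k$ is the estimate available after $k$ gradient evaluations, the method has \emph{asymptotic rate} $r$ when
$$
\limsup_{k\to\infty}\|z_k-x^\star\|^{2/k}\le r .
$$
For $r\approx1-c/\sqrt\kappa$, the cost of reaching a given accuracy is proportional to $1/c$. The best dimension-free constant is $c=2$ on $\Sall$ and $c=4$ on quadratics.

Chen and Xu~\cite{ChenXu} introduced an intermediate class, the functions that are \emph{locally asymptotically symmetric} (LAS) at $x^\star$. Such a function need not resemble a quadratic at any scale, since its Hessian may jump across cones with vertex $x^\star$. Their method HNAG$^{++}$ nevertheless attains $c=2\sqrt2$ on this class. We ask how much of the remaining gap is real:
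\begin{quote}
\emph{Does Bregman symmetry at the single point $x^\star$ make a function as easy to minimize as a quadratic?}
\end{quote}
The answer is yes for randomized methods and no for deterministic ones.

\subsection{Related Work}
On $\Sall$, the constant $c=2$ is attained by Triple Momentum (TM)~\cite{TM} and by the Information-Theoretic Exact Method (ITEM)~\cite{ITEM}, and Drori and Taylor~\cite{DT} proved a matching lower bound. Nesterov's method has exactly $c=4/3$~\cite{PS}. On quadratics, the Chebyshev iteration~\cite{GV} attains the optimal value $c=4$~\cite{Nem}. The heavy-ball method retains this value locally on $\mathcal C^2$ functions~\cite{Polyak}, but it can cycle on $\Sall$~\cite{LRP}. The globally convergent method C2M~\cite{C2M} has $c=2\sqrt2$ asymptotically on $\mathcal C^2$ functions. Both $\mathcal C^2$ results linearize the gradient at $x^\star$, which LAS does not permit. The best rate we know of on the LAS class is that of~\cite{ChenXu}.

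Symmetry at $x^\star$ is Euler's identity for homogeneous functions. Jacobson and Oksman~\cite{JO} used this identity to obtain finite termination after a number of steps proportional to the dimension. One-sided versions serve as flatness conditions in~\cite{ADR}. Our statements of optimality concern guarantees that do not depend on the dimension.

Several of our tools have precedents. Gradient differences replace Hessian-vector products in Jacobian-free methods~\cite{KK}, and nested scales appear in lexicographic differentiation~\cite{Lex}. Our Lyapunov energy is a form of the modified energy of the Verlet scheme; see Orvieto~\cite{Orvieto} for its use in optimization under higher smoothness. Random step lengths underlie continuized acceleration~\cite{Even}. Altschuler and Parrilo~\cite{AP} reach the Chebyshev rate with random step sizes on \emph{separable} functions, by a different mechanism.

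\subsection{Approach and Contribution}
We run the Chebyshev recurrence on secants of the gradient, taken at random scales. The contributions are as follows.

\begin{enumerate}[leftmargin=16pt,itemsep=4pt]
\item \textbf{RSC: the Chebyshev bound without a Hessian.}\\
For functions symmetric at $x^\star$, the Randomized Secant Chebyshev method matches the optimal bound for quadratics, for every $\kappa$ and every number of gradient evaluations (Theorem~\ref{thm:sym}).

\item \textbf{RSC$^+$: the rate $1-4/\sqrt\kappa$ on the whole LAS class.}\\
A restarted variant has the Chebyshev asymptotic rate almost surely on every LAS function, without knowing the LAS modulus. On every other function in $\Sall$ it keeps the asymptotic rate of TM (Theorem~\ref{thm:las}).

\item \textbf{Randomization is necessary.}\\
Every deterministic method is limited to $c=2\sqrt2$ on symmetric functions, even if it also reads function values (Theorem~\ref{thm:det}). This gives the separation in Corollary~\ref{cor:sep}.
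\end{enumerate}
Table~\ref{tab:rates} compares the rates.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}l l l c@{}}
\toprule
Method & Function class & Reference & Rate (leading order)\\
\midrule
TM / ITEM & $\Sall$ & \cite{TM,ITEM} & $1-2/\sqrt\kappa$\\
C2M & $\mathcal C^2\cap\Sall$ & \cite{C2M} & asy $1-2\sqrt{2/\kappa}$\\
HNAG$^{++}$ & $\Slas$ & \cite{ChenXu} & asy $1-2\sqrt{2/\kappa}$\\
Chebyshev & quadratics & \cite{GV} & $1-4/\sqrt\kappa$\\
\midrule
\textbf{RSC} & $\Ssym$ & \textbf{Sec.~\ref{sec:rsc}} & $1-4/\sqrt\kappa$\\
\textbf{RSC$^+$} & $\Slas$ & \textbf{Sec.~\ref{sec:plus}} & asy $1-4/\sqrt\kappa$\\
Any deterministic & $\Ssym$ & \textbf{Sec.~\ref{sec:lower}} & at best $1-2\sqrt{2/\kappa}$\\
\bottomrule
\end{tabular}
\caption{Dimension-free rates for the squared distance. Asymptotic rates are marked ``asy''.}
\label{tab:rates}
\end{table}

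\subsection{Preliminaries}
Let $D_f(y,x)=f(y)-f(x)-\dual{\nabla f(x),y-x}$. As in~\cite{ChenXu}, the Bregman asymmetry at the minimizer and its modulus are
\begin{align*}
\Delta_f(x,x^\star)&:=D_f(x^\star,x)-D_f(x,x^\star)
=\dual{\nabla f(x),x-x^\star}-2\bigl(f(x)-f(x^\star)\bigr),\\
\omega(R)&:=\sup_{0<\|x-x^\star\|\le R}\frac{|\Delta_f(x,x^\star)|}{D_f(x,x^\star)} .
\end{align*}
We write $f\in\Slas$ if $\omega(R)\to0$ as $R\to0^+$, and $f\in\Ssym$ if $\omega\equiv0$. In both classes $x^\star$ is unknown to the method.

In the proofs of Sections~\ref{sec:rsc} and~\ref{sec:plus} we translate so that $x^\star=0$ and $f(0)=0$. Then
\begin{equation}\label{eq:ray}
\frac{\dd}{\dd t}\,\frac{f(tx)}{t^2}=\frac{\Delta_f(tx,0)}{t^3},\qquad t>0 .
\end{equation}
Hence $f\in\Ssym$ exactly when $f(tx)=t^2f(x)$ for all $t\ge0$, and in that case $\nabla f(tx)=t\nabla f(x)$. A typical example is a positive definite quadratic form plus a sum of squared distances to closed convex cones.

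Set
$$
\sigma:=\frac{L+\mu}{L-\mu},\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\quad q^2=1-\frac4{\sqrt\kappa}+O(\kappa^{-1}).
$$
Let $u_{-1}=0$, $u_0=1$ and $u_{k+1}=2\sigma u_k-u_{k-1}$. These are the values at $\sigma$ of the Chebyshev polynomials of the second kind, and they increase with $k$. The polynomial of the first kind satisfies
\begin{equation}\label{eq:cheb}
T_N(\sigma)=\tfrac12(u_N-u_{N-2})=\tfrac12(q^{-N}+q^N),\qquad N\ge1 .
\end{equation}

Finally, define the centered function and its gradient
$$
\Phi(x):=\frac\sigma2\|x\|^2-\frac2{L-\mu}f(x),\qquad F:=\nabla\Phi .
$$
Since $f-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth, its gradient is co-coercive. Therefore
\begin{equation}\label{eq:Phi}
F(0)=0,\qquad\|F(y)-F(x)\|\le\|y-x\|,\qquad|D_\Phi(y,x)|\le\tfrac12\|y-x\|^2 .
\end{equation}

\subsection{Main idea}
For symmetric $f$, the gradient at $x$ determines the gradient on the entire ray from $x^\star$ through $x$. A short step from $x$ toward a point $y$ thus yields a difference quotient of $\nabla f$ in the direction of the \emph{unknown error} $y-x^\star$.

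When such quotients drive the Chebyshev recurrence, the energy changes only through a commutator of two consecutive quotients. The commutator vanishes for quadratics, by equality of mixed derivatives. In general it is not small. However, up to an integrable remainder, it is the derivative of a bounded function with respect to the logarithm of the step length. Its mean is therefore small when that logarithm is uniform on a long interval.

\section{RSC: Method and Convergence}\label{sec:rsc}

\subsection{Algorithm}
Algorithm~\ref{alg:rsc} stores a fixed number of vectors and draws one random scalar per step. Since $x_1=x_0$, it evaluates $N$ gradients, at $x_1,\dots,x_N$.

\begin{algorithm}
\caption{RSC}\label{alg:rsc}
\linespread{1.3}\selectfont
\begin{algorithmic}[1]
\Require $x_0\in\mathcal H$, parameters $L>\mu>0$, $N\ge1$, $\Lambda\ge1$
\State $y_{-1}\gets x_0$,\quad $y_0\gets x_0$,\quad $A_0\gets0$
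\For{$k=0,\ldots,N-1$}
\State draw $\xi_k$ uniformly from $[0,1]$, independently of the past
\State $a_k\gets e^{-(k+1+\xi_k)\Lambda}$,\quad $A_{k+1}\gets A_k+a_k$
\State $x_{k+1}\gets(A_kx_k+a_ky_k)/A_{k+1}$
\State $G_k\gets\bigl(A_{k+1}\nabla f(x_{k+1})-A_k\nabla f(x_k)\bigr)/a_k$
\State $y_{k+1}\gets\frac{2\sigma u_k}{u_{k+1}}\bigl(y_k-\frac2{L+\mu}G_k\bigr)-\frac{u_{k-1}}{u_{k+1}}\,y_{k-1}$
\EndFor
\State \textbf{Return:} $\hat x=(u_Ny_N-u_{N-2}y_{N-2})/(u_N-u_{N-2})$
\end{algorithmic}
\end{algorithm}

\begin{remark}
For $k\ge1$ and $\alpha_k=a_k/A_k$, lines 5 and 6 read
$$
\frac{x_{k+1}-x_k}{\alpha_k}=y_k-x_{k+1},\qquad
G_k=\nabla f(x_{k+1})+\frac{\nabla f(x_{k+1})-\nabla f(x_k)}{\alpha_k}.
$$
The first is the $x$-update of HNAG~\cite{ChenLuo}, without its gradient term and with a random step. The Hessian-driven correction enters the $y$-update instead.
\end{remark}

The algorithm commutes with translations, so we may take $x^\star=0$. Introduce
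$$
X_k:=A_kx_k,\qquad Y_k:=u_ky_k,\qquad s_k:=a_k/u_k .
$$
By lines 5 and 6, $A_{k+1}F(x_{k+1})-A_kF(x_k)=a_k\sigma\bigl(y_k-\frac2{L+\mu}G_k\bigr)$. The iteration therefore becomes
\begin{equation}\label{eq:scheme}
X_{k+1}=X_k+s_kY_k,\qquad Y_{k+1}=2w_k-Y_{k-1},\qquad
\hat x=\frac{Y_N-Y_{N-2}}{2T_N(\sigma)},
\end{equation}
with $X_0=Y_{-1}=0$, $Y_0=x_0$, and
\begin{equation}\label{eq:wactual}
w_k=\frac{A_{k+1}F(x_{k+1})-A_kF(x_k)}{s_k}.
\end{equation}
If $f\in\Ssym$, then $A_kF(x_k)=F(X_k)$, and \eqref{eq:wactual} reduces to
\begin{equation}\label{eq:wmodel}
w_k=\frac{F(X_k+s_kY_k)-F(X_k)}{s_k}.
\end{equation}
We call \eqref{eq:scheme} with \eqref{eq:wmodel} the \emph{model scheme}. It is defined for every $f\in\Sall$, and its analysis uses only \eqref{eq:Phi}. Symmetry is what allows it to be run without knowing $x^\star$.

\subsection{Lyapunov Energy}
Define
$$
E_k:=\|Y_k\|^2+\|Y_{k-1}\|^2-2\dual{w_k,Y_{k-1}},\qquad\text{so that}\quad E_0=\|x_0\|^2 .
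$$

\begin{lemma}\label{lem:energy}
The model scheme satisfies
\begin{align}
E_k&\ge\tfrac14\|Y_{k+1}-Y_{k-1}\|^2,\label{eq:coercive}\\
E_{k+1}-E_k&=2\bigl(\dual{w_k,Y_{k+1}}-\dual{w_{k+1},Y_k}\bigr).\label{eq:increment}
\end{align}
\end{lemma}

\begin{proof}
Completing the square gives $E_k=\|Y_k\|^2-\|w_k\|^2+\|w_k-Y_{k-1}\|^2$. By \eqref{eq:Phi} we have $\|w_k\|\le\|Y_k\|$, and by \eqref{eq:scheme},
$$
w_k-Y_{k-1}=Y_{k+1}-w_k=\tfrac12(Y_{k+1}-Y_{k-1}).
$$
This proves \eqref{eq:coercive}. It also shows that $E_k=\|Y_k\|^2+\|Y_{k+1}\|^2-2\dual{w_k,Y_{k+1}}$. Subtracting this from the definition of $E_{k+1}$ proves \eqref{eq:increment}. \qed
\end{proof}

\subsection{Averaging over Scales}
The next lemma controls the commutator in \eqref{eq:increment}. In it, $s$ is the current step and $t$ the following one. The direction of the second step depends on $s$.

\begin{lemma}\label{lem:average}
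Fix $X,Y,Y_-\in\mathcal H$ and $0<t\le s_-<s_+$. For $s\in[s_-,s_+]$ let $p(s)=X+sY$ and
$$
w(s)=\frac{F(p)-F(X)}s,\qquad v(s)=2w-Y_-,\qquad w_+(s)=\frac{F(p+tv)-F(p)}t .
$$
Then, with $M=2\|Y\|+\|Y_-\|$,
$$
\left|\int_{s_-}^{s_+}\bigl(\dual{w_+,Y}-\dual{w,v}\bigr)\frac{\dd s}s\right|\le\frac{13}4M^2 .
$$
\end{lemma}

\begin{proof}
All functions of $s$ below are Lipschitz on $[s_-,s_+]$ with values in $\mathbb R$ or $\mathcal H$. They are therefore differentiable almost everywhere and equal to the integrals of their derivatives. Since $F(p)=F(X)+sw$, the bounds \eqref{eq:Phi} give $\|w\|\le\|Y\|$ and $\|w+sw'\|\le\|Y\|$. Hence
$$
\|w_+\|\le\|v\|\le M,\qquad\|v'\|=2\|w'\|\le\frac{2M}s .
$$
Consider the Bregman divergence of the second step,
$$
D(s):=\Phi(p+tv)-\Phi(p)-t\dual{F(p),v},\qquad|D(s)|\le\tfrac12t^2M^2 .
$$
Differentiation gives
$$
D'=t\dual{w_+,Y+tv'}-t\dual{w+sw',v}.
$$
Using $w'=v'/2$, we obtain the identity
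\begin{equation}\label{eq:key}
\frac{\dual{w_+,Y}-\dual{w,v}}s
=\frac14\bigl(\|v\|^2\bigr)'+\frac{D'}{ts}-\frac ts\dual{w_+,v'} .
\end{equation}
We bound the integral of each term in absolute value.

\step{The exact derivative.} The first term contributes at most $M^2/4$.

\step{The Bregman term.} Integration by parts bounds the second contribution by
$$
\frac{tM^2}2\left(\frac1{s_-}+\frac1{s_+}+\int_{s_-}^{s_+}\frac{\dd s}{s^2}\right)=\frac{tM^2}{s_-}\le M^2 .
$$

\step{The change of direction.} The third contribution is at most $2tM^2\int_{s_-}^{s_+}s^{-2}\dd s\le2M^2$.

\medskip\noindent Adding the three bounds proves the lemma. \qed
\end{proof}

\subsection{Convergence}

\begin{lemma}\label{lem:model}
For every $f\in\Sall$, the output of the model scheme satisfies
$$
\EE\|\hat x\|^2\le e^{20N^3/\Lambda}\,T_N(\sigma)^{-2}\|x_0\|^2 .
$$
\end{lemma}

\begin{proof}
Let $0\le k\le N-2$, and condition on $s_0,\dots,s_{k-1}$ and $s_{k+1}$. This fixes $X_k$, $Y_k$ and $Y_{k-1}$. The step $s_k$ has density $1/(\Lambda s)$ on $[s_-,e^\Lambda s_-]$, where $s_-=e^{-(k+2)\Lambda}/u_k$. Moreover, $s_{k+1}\le e^{-(k+2)\Lambda}/u_{k+1}\le s_-$. Lemma~\ref{lem:average} with $t=s_{k+1}$, combined with \eqref{eq:increment}, gives
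\begin{equation}\label{eq:drift}
\EE E_{k+1}\le\EE E_k+\frac{13}{2\Lambda}\,\EE\bigl(2\|Y_k\|+\|Y_{k-1}\|\bigr)^2 .
\end{equation}

Put $m_k=\max_{j\le k}\EE E_j$. By \eqref{eq:coercive}, $(\EE\|Y_{j+1}-Y_{j-1}\|^2)^{1/2}\le2\sqrt{m_k}$ for $j\le k$. Since $Y_{-1}=0$ and $\|Y_0\|^2=m_0$, Minkowski's inequality yields
$$
(\EE\|Y_j\|^2)^{1/2}\le(j+1)\sqrt{m_k},\qquad-1\le j\le k .
$$
Thus \eqref{eq:drift} implies $m_{k+1}\le\bigl(1+\frac{13}{2\Lambda}(3k+2)^2\bigr)m_k$. As $\sum_{k=0}^{N-2}(3k+2)^2\le3N^3$, we get $m_{N-1}\le e^{20N^3/\Lambda}\|x_0\|^2$. Finally, $T_N(\sigma)^2\|\hat x\|^2\le E_{N-1}$ by \eqref{eq:scheme} and \eqref{eq:coercive}. \qed
\end{proof}

For symmetric functions RSC coincides with the model scheme. We have therefore proved the following.

\begin{theorem}[Chebyshev bound for symmetric functions]\label{thm:sym}
Let $f\in\Ssym$. After $N$ gradient evaluations, the output of Algorithm~\ref{alg:rsc} satisfies
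$$
\EE\|\hat x-x^\star\|^2\le\frac{e^{20N^3/\Lambda}}{T_N(\sigma)^2}\|x_0-x^\star\|^2
\le4e^{20N^3/\Lambda}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2N}\|x_0-x^\star\|^2 .
$$
\end{theorem}

Increasing $\Lambda$ costs no gradient evaluations, so the factor $e^{20N^3/\Lambda}$ can be made arbitrarily close to one.

\section{RSC$^+$: A Restarted Variant for LAS Functions}\label{sec:plus}
On an LAS function, a run of length $N$ is reliable only near $x^\star$, at a distance that depends on $N$ and on the unknown modulus $\omega$. RSC$^+$ selects the length by testing the gradient norm.

\subsection{Algorithm}
We use ITEM as a fallback and need one fact about it~\cite{ITEM}. There is a constant $c_\kappa$, depending only on $\kappa$, such that for every $f\in\Sall$, $k$ steps of ITEM multiply the distance to $x^\star$ by at most $c_\kappa(1-1/\sqrt\kappa)^k$. This holds in $\mathcal H$ as well, because finitely many steps take place in a finite-dimensional subspace.

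Let $\theta_n:=8^{1/n}q$, which decreases to $q$. Since $q<1-1/\sqrt\kappa$, there is a least integer $n_0\ge1$ with $\theta_{n_0}\le1-1/\sqrt\kappa$.

\begin{algorithm}
\caption{RSC$^+$}\label{alg:plus}
\linespread{1.2}\selectfont
\begin{algorithmic}[1]
\Require $z\in\mathcal H$, parameters $L>\mu>0$
\For{epoch $j=1,2,\ldots$}
\State $n\gets j$
\For{round $1,\ldots,j^2$}
\If{$n\ge n_0$}
\State $\hat z\gets$ result of $\lfloor j^2/n\rfloor$ successive runs of RSC from $z$, with $N=n$, $\Lambda=20n^3$
\State \textbf{if} $\|\nabla f(\hat z)\|\le\theta_n^{\,j^2}\|\nabla f(z)\|$ \textbf{then} $z\gets\hat z$ \textbf{else} $n\gets n-1$ (reject)
\Else
\State $z\gets$ result of $j^2$ steps of ITEM from $z$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Asymmetry Perturbation}
We first show that small asymmetry makes the gradient nearly homogeneous.

\begin{lemma}\label{lem:homog}
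Let $f\in\Sall$ with $x^\star=0$. For $x\ne0$ and $0<t\le1$,
$$
\bigl\|t^{-1}\nabla f(tx)-\nabla f(x)\bigr\|\le3L\vartheta\|x\|,\qquad
\vartheta:=\sqrt{\omega(2\|x\|)\ln(1/t)} .
$$
\end{lemma}

\begin{proof}
Let $\psi(y)=t^{-2}f(ty)-f(y)$, so that the left-hand side is $\|\nabla\psi(x)\|$. Integrating \eqref{eq:ray} and using $f(y)\le\frac L2\|y\|^2$ gives
$$
|\psi(y)|\le\tfrac L2\vartheta^2\|y\|^2\qquad\text{for }\|y\|\le2\|x\| .
$$
If $\vartheta=0$, then $\psi$ vanishes near $x$. If $\vartheta\ge1$, the claim follows from $\|\nabla\psi(x)\|\le2L\|x\|$. Otherwise choose $h$ with $\|h\|=\vartheta\|x\|$ and $\dual{\nabla\psi(x),h}=\|\nabla\psi(x)\|\|h\|$. As $\psi$ is a difference of convex $L$-smooth functions, $|D_\psi(x+h,x)|\le\frac L2\|h\|^2$. Therefore
$$
\vartheta\|x\|\,\|\nabla\psi(x)\|=\psi(x+h)-\psi(x)-D_\psi(x+h,x)
\le\bigl(2+\tfrac12+\tfrac12\bigr)L\vartheta^2\|x\|^2,
$$
which is the claim. \qed
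\end{proof}

\begin{proposition}[One run of RSC]\label{prop:run}
Let $B=5u_Ne^{(N+1)\Lambda}$ and $C=9\sigma\sqrt\Lambda\,B^{2N}$. For every $f\in\Sall$ and $R=\|x_0-x^\star\|>0$, the output of Algorithm~\ref{alg:rsc} satisfies
$$
\bigl(\EE\|\hat x-x^\star\|^2\bigr)^{1/2}\le\frac{e^{10N^3/\Lambda}+C\sqrt{\omega(CR)}}{T_N(\sigma)}\,R .
$$
\end{proposition}

\begin{proof}
The choice of the weights gives $\sum_ks_k\le1$ and, for $0\le k<N$,
$$
1+4/s_k\le B,\qquad e^{-2\Lambda}\le A_{k+1}\le1 .
$$

\step{Size of the iterates.}
By \eqref{eq:scheme}, both $\|X_k\|$ and $\|X_{k+1}\|$ are at most $\max_{j\le k}\|Y_j\|$. By \eqref{eq:wactual}, $\|w_k\|\le(\|X_{k+1}\|+\|X_k\|)/s_k$. Induction gives $\|Y_k\|\le B^kR$. Each $x_k$ is a convex combination of the points $y_j=Y_j/u_j$, so $\|x_k\|\le B^NR$.

\step{The defect.}
Lemma~\ref{lem:homog} with $t=A_k$, together with $L/(L-\mu)\le\sigma$, gives
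$$
\|A_kF(x_k)-F(X_k)\|\le\beta:=9\sigma\sqrt{\Lambda\,\omega(CR)}\,B^NR .
$$
For $k=0$ the left-hand side is zero.

\step{Comparison with the model scheme.}
Let bars denote the model scheme with the same steps $s_k$, and put $d_k=\max_{j\le k}\|Y_j-\bar Y_j\|$. Then $\|X_j-\bar X_j\|\le d_k$ for $j\le k+1$, and so $\|w_k-\bar w_k\|\le2(d_k+\beta)/s_k$. It follows that $d_{k+1}+\beta\le B(d_k+\beta)$. Since $d_0=0$,
$$
d_N\le B^N\beta=C\sqrt{\omega(CR)}\,R .
$$
The two outputs differ by at most $d_N/T_N(\sigma)$, and Lemma~\ref{lem:model} completes the proof. \qed
\end{proof}

\subsection{Asymptotic Convergence Analysis}

\begin{theorem}[Asymptotic rate $1-4/\sqrt\kappa$]\label{thm:las}
Let $z_k$ be the value of $z$ in Algorithm~\ref{alg:plus} after $k$ gradient evaluations, counting those in tests and rejected rounds.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=22pt]
\item If $f\in\Sall$, then $\limsup_k\|z_k-x^\star\|^{2/k}\le(1-1/\sqrt\kappa)^2$ for every realization.
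\item If $f\in\Slas$, then almost surely
$$
\limsup_{k\to\infty}\|z_k-x^\star\|^{2/k}\le\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We use throughout that $\mu\|z\|\le\|\nabla f(z)\|\le L\|z\|$.

\step{Step 1: Counting evaluations.}
Let $0<\theta<1$ and $c\ge1$. Suppose that, for all large $j$, every round of epoch $j$ that is not rejected multiplies $\|\nabla f(z)\|$ by at most $c\,\theta^{j^2}$. This factor is eventually below one. Epoch $j$ has at most $j$ rejections, and these leave $z$ unchanged. Each of its $j^2$ rounds uses at most $j^2+2$ gradients. Throughout epoch $J+1$ we therefore have
$$
\ln\|\nabla f(z_k)\|\le(1+o(1))\frac{J^5}5\ln\theta,\qquad k\le(1+o(1))\frac{J^5}5 .
$$
Consequently $\limsup_k\|z_k\|^{1/k}\le\theta$.

The hypothesis holds in every epoch with $\theta=1-1/\sqrt\kappa$ and $c=\max\{1,\kappa c_\kappa\}$. This proves (i), with bounds that do not depend on the realization.

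\step{Step 2: Rejections at a fixed length are rare.}
Let $f\in\Slas$ and fix $n\ge n_0$. Let $C$ be the constant of Proposition~\ref{prop:run} for $N=n$ and $\Lambda=20n^3$. Choose $R_n>0$ with $C\sqrt{\omega(CR_n)}\le1/3$. Since $e^{1/2}+1/3<2$, that proposition and \eqref{eq:cheb} give
\begin{equation}\label{eq:local}
\EE\|\hat x\|\le4q^n\|x_0\|\qquad\text{whenever }\|x_0\|\le R_n .
\end{equation}
Note that $4q^n=\theta_n^n/2<1$.

Condition on the history before a round of epoch $j$ that uses length $n$. Let $m=\lfloor j^2/n\rfloor$, and let $\zeta_i$ be the norm of the point reached after $i$ runs. By Step~1, $j^4\zeta_0\le R_n$ once $j$ exceeds a deterministic threshold. Let $\tau$ be the first index with $\zeta_\tau>R_n$. By \eqref{eq:local},
$$
M_i:=(4q^n)^{-\min\{i,\tau\}}\zeta_{\min\{i,\tau\}}
$$
is a nonnegative supermartingale. By Markov's inequality, $M_m\le j^4\zeta_0$ with probability at least $1-j^{-4}$. On this event $M_m\le R_n$, which forces $\tau>m$. Since $nm\ge j^2-n$, we then have
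$$
\|\nabla f(\hat z)\|\le\kappa j^4\,2^{-m}\,\theta_n^{\,j^2-n}\,\|\nabla f(z)\| .
$$
For large $j$, $\kappa j^42^{-m}\theta_n^{-n}\le1$, so the round is accepted.

\step{Step 3: Asymptotic rate.}
For large $j$, epoch $j$ contains a rejection at length $n$ with probability at most $j^{-2}$. By the Borel--Cantelli lemma, almost surely only finitely many epochs do. The length starts at $j$ and decreases by one at a time, so in all late epochs it stays at least $n$. Step~1 then applies with $\theta=\theta_n$ and $c=1$. Intersecting these almost sure events over $n\ge n_0$ and using $\theta_n\to q$ proves (ii). \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}
A \emph{first-order method} starts from $x_0=0$. From the values and gradients at $x_0,\dots,x_{k-1}$, it forms the next query $x_k$ and an estimate $z_k$. A randomized method may also depend measurably on a random seed. No span condition is imposed.

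The usual route to a deterministic lower bound is a zero-chain~\cite{CDHS,DT}: a function whose gradient at any point supported on the first $k$ coordinates is supported on the first $k+1$. That route is closed here. On a symmetric zero-chain, the output of RSC is supported on the first $N$ coordinates. By Theorem~\ref{thm:sym}, the remaining part of $x^\star$ has norm at most $\|x^\star\|/T_N(\sigma)$, just as for a quadratic. We therefore construct the answers one query at a time, and the function afterwards.

\subsection{Interpolation by Symmetric Functions}
The following is a homogeneous counterpart of the interpolation theorem of~\cite{THG}.

\begin{lemma}\label{lem:interp}
Let $x^\star\in\mathcal H$, and let $(x_i,G_i)$ be any family in $\mathcal H\times\mathcal H$. Put
$$
p_i=L(x_i-x^\star)-G_i,\qquad g_i=G_i-\mu(x_i-x^\star).
$$
Suppose there are numbers $h_i\ge0$ with $\dual{p_i,g_j}\le h_ih_j$ for all $i,j$, with equality when $i=j$. Then some $f\in\Ssym$ with minimizer $x^\star$ satisfies $\nabla f(x_i)=G_i$ and $f(x_i)=\frac12\dual{G_i,x_i-x^\star}$ for all $i$.
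\end{lemma}

\begin{proof}
Consider the closed convex cone $K=\{(p,h)\in\mathcal H\times\mathbb R:\dual{p,g_j}\le hh_j\text{ for all }j\}$, and set
$$
f(x)=\frac\mu2\|x-x^\star\|^2+\frac{L-\mu}2\operatorname{dist}^2\bigl((x-x^\star,0),K\bigr).
$$
The function $\frac12\operatorname{dist}^2(\cdot,K)$ is convex and positively homogeneous of degree two. Its gradient is the projection onto the polar cone $K^\circ$, which is $1$-Lipschitz. Hence $f\in\Ssym$. In the sum
$$
\bigl((L-\mu)(x_i-x^\star),0\bigr)=(p_i,h_i)+(g_i,-h_i),
$$
the two terms are orthogonal and lie in $K$ and $K^\circ$, respectively. By Moreau's decomposition, the second is the projection onto $K^\circ$. Thus $\nabla f(x_i)=\mu(x_i-x^\star)+g_i=G_i$. The values follow from $\Delta_f(x_i,x^\star)=0$ and $f(x^\star)=0$. \qed
\end{proof}

\subsection{One-Step Extension}
Scale $f$ so that $L=1$ and $\mu=1/\kappa$. Fix $\eta\in(0,1/2)$ with
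\begin{equation}\label{eq:eta}
\kappa\,\eta^2(1-\sqrt\eta)^3\ge2,
\end{equation}
and put $\alpha=\sqrt\eta+\eta$. For $b>0$, call a finite, possibly empty, family $(p_i,g_i)$ \emph{$b$-admissible} if there are numbers $h_i\ge\sqrt{\alpha b}$ with
$$
\dual{p_i,g_j}\le b+h_ih_j\quad\text{for all }i,j,\qquad\text{with equality when }i=j .
$$
The budget $b$ leaves room for a component of $x^\star$ orthogonal to all the data. The next lemma answers an arbitrary query while spending only a fraction $2\eta$ of the budget. It is a one-point extension argument in the tradition of Minty~\cite{Minty}.

\begin{lemma}\label{lem:extend}
Let $(p_i,g_i)_{0\le i<k}$ be a $b$-admissible family in a subspace $V$. Let $v\in V$, let $e\perp V$ be a unit vector, and set $\delta=\sqrt{\eta b/\mu}$. There is $G\in V+\mathbb Re$ such that the pairs
$$
(p_i+\delta e,\;g_i-\mu\delta e),\quad i<k,\qquad\text{and}\qquad\bigl(v+\delta e-G,\;G-\mu(v+\delta e)\bigr)
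$$
form a $(1-2\eta)b$-admissible family.
\end{lemma}

\begin{proof}
Put $\epsilon=\eta b=\mu\delta^2$, so that the new budget is $b-2\epsilon$. Define
$$
h_*=\sqrt{\alpha b},\qquad\nu_*=\sqrt{h_*^2-\epsilon},\qquad\bar h_i=\sqrt{h_i^2+\epsilon}.
$$
Note that $\epsilon/\nu_*^2=\sqrt\eta$. The old pairs satisfy the required relations with the numbers $\bar h_i$, because
$$
\dual{p_i,g_j}-\epsilon\le(b-2\epsilon)+h_ih_j+\epsilon\le(b-2\epsilon)+\bar h_i\bar h_j,
$$
with equality when $i=j$.

We seek $G=\mu v+g+\gamma e$ with $g\in V$. With $p=(1-\mu)v-g$, the new pair is $(p+(\delta-\gamma)e,\,g+(\gamma-\mu\delta)e)$. It suffices to find $g$, $\gamma$ and $h\ge h_*$ such that, for all $i<k$,
\begin{align}
\dual{p_i,g}+\delta\gamma&\le b-\epsilon+\bar h_ih,\label{eq:a}\\
\dual{p,g_i}+\mu\delta\gamma&\le b-\epsilon+\bar h_ih,\label{eq:b}\\
\dual{p,g}+(1+\mu)\delta\gamma-\gamma^2&\ge b-\epsilon+h^2.\label{eq:c}
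\end{align}
Indeed, $h$ can then be increased until \eqref{eq:c} is an equality, and this preserves \eqref{eq:a} and \eqref{eq:b}.

\step{Step 1: A family of candidates.}
For $t\in[0,\infty)^k$, set
\begin{gather*}
g=\sum_jt_jg_j,\qquad\tau=\sum_jt_j,\qquad\nu=\sum_jt_jh_j,\qquad\bar\nu=\sum_jt_j\bar h_j,\\
\hat\nu=\max\{\nu,\nu_*\},\quad h=\sqrt{\hat\nu^2+\epsilon},\quad\lambda=h_*(\hat\nu-\nu),\quad\delta\gamma=(1-\tau)b+\lambda .
\end{gather*}
These quantities are continuous in $t$, and $h\ge h_*$. Every candidate satisfies \eqref{eq:a}, since admissibility, $h_*\le h_i$ and the Cauchy--Schwarz inequality give
$$
\dual{p_i,g}+\delta\gamma\le b+h_i\nu+\lambda\le b+h_i\hat\nu\le b-\epsilon+\bar h_ih .
$$

\step{Step 2: Choice of $t$.}
Let $\Gamma_i(t)$ be the right-hand side of \eqref{eq:b} minus its left-hand side. We claim that some $t\ge0$ satisfies
\begin{equation}\label{eq:comp}
\Gamma(t)\ge0,\qquad\dual{t,\Gamma(t)}=0 .
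\end{equation}
This is vacuous if $k=0$. Otherwise, observe that $\tau\ge1$ implies $\nu\ge h_*$, hence $\lambda=0$ and $\gamma\le0$. In that case
$$
\dual{t,\Gamma(t)}\ge\tau(b-\epsilon)+\|g\|^2-(1-\mu)\dual{v,g}\ge\tau(b-\epsilon)-\tfrac14\|v\|^2 .
$$
Choose $\tau_0\ge1$ for which the last expression is positive. Let $\Pi$ be the projection onto the simplex $\{t\ge0:\tau\le\tau_0\}$. By Brouwer's theorem, the map $t\mapsto\Pi(t-\Gamma(t))$ has a fixed point $t$. It satisfies $\dual{\Gamma(t),t'-t}\ge0$ for every $t'$ in the simplex. Taking $t'=0$ gives $\dual{t,\Gamma(t)}\le0$, so $\tau<\tau_0$. We may then increase any one coordinate of $t$, which gives $\Gamma(t)\ge0$. This proves \eqref{eq:comp}, and in particular \eqref{eq:b}.

\step{Step 3: Verification of \eqref{eq:c}.}
Put $r=1-\tau$. By \eqref{eq:comp},
$$
\dual{p,g}=\tau(b-\epsilon-\mu\delta\gamma)+h\bar\nu .
$$
Also $\lambda=h(\hat\nu-\nu)$, because $h=h_*$ whenever $\hat\nu>\nu$. The left-hand side of \eqref{eq:c} minus its right-hand side therefore equals
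\begin{equation}\label{eq:balance}
\bigl[r\epsilon+h(\bar\nu+\hat\nu-\nu)-h^2\bigr]+\mu\delta\gamma r-\gamma^2 .
\end{equation}

We first bound the bracket. The triangle inequality in $\mathbb R^2$, applied to the vectors $t_j(h_j,\sqrt\epsilon)$ and $(\hat\nu-\nu,0)$, gives
$$
\bar\nu+\hat\nu-\nu\ge\tilde h:=\sqrt{\hat\nu^2+\epsilon\tau^2}.
$$
Since $\hat\nu\ge\nu_*\max\{1,\tau\}$, we have $|h-\tilde h|=\epsilon|r|(1+\tau)/(h+\tilde h)\le\epsilon|r|/\nu_*$. Hence the bracket is at least
$$
r\epsilon+h\tilde h-h^2=\frac{\epsilon r^2}2-\frac{(h-\tilde h)^2}2\ge\frac{\eta(1-\sqrt\eta)}2\,br^2 .
$$

Next we bound $\gamma$. If $\lambda>0$, then $\tau h_*\le\nu<\nu_*<h_*$, so $r>0$ and $\lambda\le h_*^2r=\alpha br$. In all cases, therefore, $\gamma r\ge0$ and $|\delta\gamma|\le(1+\alpha)b|r|$. Since $1+\alpha\le(1-\sqrt\eta)^{-1}$,
$$
\gamma^2\le\frac{\mu}{\eta(1-\sqrt\eta)^2}\,br^2 .
$$
By \eqref{eq:eta}, the expression \eqref{eq:balance} is nonnegative. \qed
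\end{proof}

\subsection{Deterministic Methods}

\begin{theorem}[Deterministic barrier $1-2\sqrt{2/\kappa}$]\label{thm:det}
Let $\eta\in(0,1/2)$ satisfy \eqref{eq:eta}. For every deterministic first-order method on $\ell^2$, there is $f\in\Ssym$ with $\|x_0-x^\star\|=1$ such that
$$
\|z_k-x^\star\|^2\ge(1-2\eta)^k\qquad\text{for all }k\ge0 .
$$
For one prescribed index $k=N$, the same holds in $\mathbb R^d$ with $d\ge2N+1$. As $\kappa\to\infty$, one may take
$$
1-2\eta=1-2\sqrt{2/\kappa}-O(\kappa^{-3/4}).
$$
\end{theorem}

\begin{proof}
Let $b_k=2\mu(1-2\eta)^k$ and $\delta_k=\sqrt{\eta b_k/\mu}$, so that
\begin{equation}\label{eq:tail}
\sum_{j\ge k}\delta_j^2=\frac{b_k}{2\mu}=(1-2\eta)^k .
\end{equation}

\step{Step 1: The answers.}
We construct orthonormal vectors $e_k$ and answers $G_k$. Writing $c_k=\sum_{j<k}\delta_je_j$, we maintain that the family
\begin{equation}\label{eq:inv}
\bigl(x_i+c_k-G_i,\;G_i-\mu(x_i+c_k)\bigr),\qquad i<k,
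\end{equation}
is $b_k$-admissible. The first $k$ answers determine $x_k$ and $z_k$. Let
$$
V_k=\operatorname{span}\{x_0,\dots,x_k,\;z_0,\dots,z_k,\;e_0,\dots,e_{k-1}\}.
$$
By induction it contains $G_0,\dots,G_{k-1}$. Choose a unit vector $e_k\perp V_k$. Lemma~\ref{lem:extend} with $v=x_k+c_k$ provides $G_k\in V_k+\mathbb Re_k$ for which the invariant holds at $k+1$. We answer the query $x_k$ with the gradient $G_k$ and the value $\frac12\dual{G_k,x_k+c_{k+1}}$.

\step{Step 2: The function.}
Set $x^\star=-\sum_j\delta_je_j$, and let $p_i,g_i$ be as in Lemma~\ref{lem:interp}. Given $i$ and $j$, take $k>\max\{i,j\}$. The tail $\sum_{l\ge k}\delta_le_l$ is orthogonal to $V_k$. By \eqref{eq:tail} and the admissibility of \eqref{eq:inv}, with its numbers $h_i$,
$$
\dual{p_i,g_j}\le\tfrac12b_k+h_ih_j,\qquad\dual{p_i,g_i}=\tfrac12b_k+h_i^2>0 .
$$
The Cauchy--Schwarz inequality now gives $\dual{p_i,g_j}\le\dual{p_i,g_i}^{1/2}\dual{p_j,g_j}^{1/2}$. Lemma~\ref{lem:interp} thus yields $f\in\Ssym$ with minimizer $x^\star$ and $\nabla f(x_k)=G_k$. Its values agree with the answers, because $G_k\perp e_j$ for $j>k$. So the method, run on $f$, produces the same points. Since $z_k\perp e_j$ for $j\ge k$, the bound follows from \eqref{eq:tail}.

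\step{Step 3: The remaining claims.}
For a prescribed $N$, omit $x_N$ and all estimates except $z_N$ from the spans. Replace the tail $\sum_{j\ge N}\delta_je_j$ by $(1-2\eta)^{N/2}e_N$, and take $k=N$ in Step~2. This requires at most $2N+1$ dimensions. Finally, $\eta=\sqrt{2/\kappa}\,(1+2\kappa^{-1/4})$ satisfies \eqref{eq:eta} for large $\kappa$, because $4>3\cdot2^{1/4}$. \qed
\end{proof}

\subsection{Randomized Methods and the Separation}
It remains to check that Theorem~\ref{thm:sym} is sharp. We claim no novelty for this step. It combines the classical extremal quadratic~\cite{Nem} with the reduction to block Krylov methods of Chewi et al.~\cite{Chewi}; see also~\cite{DEM}. We include a proof because the exact constant is needed.

\begin{proposition}\label{prop:rand}
Let $d=(N+1)m$ with $m>2N+2$. For every randomized first-order method on $\mathbb R^d$, some quadratic $f\in\Sall$ with $\|x_0-x^\star\|=1$ satisfies
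$$
\EE\|z_N-x^\star\|^2\ge\Bigl(1-\frac{(N+1)^2}m\Bigr)T_N(\sigma)^{-2}.
$$
\end{proposition}

\begin{proof}
Let $\lambda_0,\dots,\lambda_N$ be the extremal points of $T_N$, mapped affinely to $[\mu,L]$, and let $\ell_i$ be their Lagrange polynomials. The signs of $\ell_i(0)$ alternate, so $\sum_i|\ell_i(0)|=T_N(\sigma)$. Let $H$ be symmetric with eigenvalues $\lambda_i$, each of multiplicity $m$, and spectral projections $P_i$. Choose a unit vector $v$ with $\|P_iv\|^2=|\ell_i(0)|/T_N(\sigma)$. If a polynomial $\pi$ has degree at most $N$ and $\pi(0)=1$, then
$$
1\le\sum_i|\ell_i(0)|\,|\pi(\lambda_i)|\le T_N(\sigma)\,\|\pi(H)v\| .
$$
Thus $\operatorname{dist}(v,\mathcal K_N)\ge1/T_N(\sigma)$, where $\mathcal K_k=\operatorname{span}\{Hv,\dots,H^kv\}$.

Take $f(x)=\frac12\dual{H(Ox-v),Ox-v}$ with a Haar orthogonal matrix $O$, and fix the seed of the method. We answer the query $x_k$ by revealing $Ox_k$ and then $O^\top H(Ox_k-v)$. Given everything revealed so far, $O$ is known on a subspace $Q$ and, by invariance of Haar measure, is a uniform isometry from $Q^\perp$ to $(OQ)^\perp$. We can therefore generate the process with independent standard Gaussian vectors $\gamma_0,\dots,\gamma_N$ so that, for the current $Q$, we have $Ox_k\in OQ+\mathbb R\gamma_k$ for $k<N$ and $Oz_N\in OQ+\mathbb R\gamma_N$.

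The space $W=\operatorname{span}\{P_i\gamma_k:0\le i,k\le N\}$ is invariant under $H$. By induction, $OQ\subset\mathcal K_k+W$ after $k$ queries. Hence $Oz_N\in\mathcal K_N+W$. Let $c$ be the cosine of the smallest angle between $W$ and $\operatorname{span}\{P_iv\}$. The latter space contains $v$ and $\mathcal K_N$, so
$$
\|z_N-x^\star\|^2=\|Oz_N-v\|^2\ge(1-c^2)\,T_N(\sigma)^{-2}.
$$
In each of the $N+1$ eigenspaces, $W$ is a uniform subspace of dimension $N+1$. Therefore $\EE c^2\le(N+1)^2/m$. Averaging over the seed and choosing a worst $O$ proves the claim. \qed
\end{proof}

Define the dimension-free minimax errors
$$
e_N^{\rm ran},\ e_N^{\rm det}:=\sup_d\ \inf_{\text{method}}\ \sup_{f\in\Ssym(\mathbb R^d)}\frac{\EE\|z_N-x^\star\|^2}{\|x_0-x^\star\|^2},
$$
where the infimum runs over randomized and deterministic methods, respectively, and $x^\star\ne x_0$.

\begin{corollary}[Separation]\label{cor:sep}
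For all $\kappa>1$ and $N\ge1$,
$$
e_N^{\rm ran}=T_N(\sigma)^{-2}.
$$
If $\eta\in(0,1/2)$ satisfies \eqref{eq:eta}, then
$$
(1-2\eta)^N\le e_N^{\rm det}\le\kappa\bigl(1+2\sqrt{2/\kappa}\bigr)^{-(N-1)}.
$$
Consequently, the ratio of the deterministic to the randomized number of queries needed for accuracy $\varepsilon$ approaches $\sqrt2$ as $\varepsilon\to0$ and then $\kappa\to\infty$.
\end{corollary}

\begin{proof}
The identity follows from Theorem~\ref{thm:sym} with $\Lambda\to\infty$ and Proposition~\ref{prop:rand} with $m\to\infty$. The deterministic lower bound is Theorem~\ref{thm:det}. The upper bound is the full primal shift estimate of~\cite[Section~5]{ChenXu}. For symmetric $f$ and $y_0=x_0$, it states that the HNAG$^{++}$ iterate $y_k$, computed from $k+1$ gradients, satisfies
$$
\frac\mu2\|y_k-x^\star\|^2\le\widetilde{\mathcal E}_0\bigl(1+2\sqrt{2/\kappa}\bigr)^{-k},
$$
where the initial energy obeys $\widetilde{\mathcal E}_0\le\frac L2\|x_0-x^\star\|^2$. The ratio of the leading constants is $4/(2\sqrt2)=\sqrt2$. \qed
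\end{proof}

\begin{remark}
The separation is strict for every $\kappa\ge10^4$. In this range $\eta=1.8/\sqrt\kappa$ satisfies \eqref{eq:eta}, while $q^2\le1-3.9/\sqrt\kappa$. The randomized minimax error is known exactly, but we determine the deterministic rate only to leading order.
\end{remark}

\begin{remark}
The separation also holds for asymptotic rates on a fixed objective. For $\kappa\ge10^4$, every deterministic method on $\ell^2$ has an LAS function on which its rate is no better than $1-3.6/\sqrt\kappa$, by Theorem~\ref{thm:det}. On that same function, RSC$^+$ has rate $q^2$ almost surely.
\end{remark}

\begin{remark}
These are results on oracle complexity, with exact gradients and exact arithmetic. The weights in RSC are as small as $e^{-(N+1)\Lambda}$, so the difference in line~6 cannot be computed in standard floating point, and we report no numerical experiments. We do not know whether the Chebyshev rate on $\Ssym$ can be reached with weights that are only polynomially small in $N$.
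\end{remark}

\begin{thebibliography}{99}

\bibitem{AP} Altschuler, J.M., Parrilo, P.A.: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790 (2024)

\bibitem{ADR} Aujol, J.F., Dossal, C., Rondepierre, A.: Optimal convergence rates for Nesterov acceleration. arXiv:1805.05719 (2018)

\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. arXiv:1710.11606 (2017)

\bibitem{ChenLuo} Chen, L., Luo, H.: First order optimization methods based on Hessian-driven Nesterov accelerated gradient flow. arXiv:1912.09276 (2019)

\bibitem{ChenXu} Chen, L., Xu, Z.: HNAG$^{++}$: an accelerated gradient method with a refined asymptotic rate for strongly convex optimization. arXiv:2510.16680 (2025)

\bibitem{Chewi} Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. arXiv:2304.02599 (2023)

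\bibitem{DEM} Derezi\'nski, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

\bibitem{DT} Drori, Y., Taylor, A.: On the oracle complexity of smooth strongly convex minimization. J. Complexity \textbf{68}, 101590 (2022)

\bibitem{Even} Even, M., Berthier, R., Bach, F., Flammarion, N., Gaillard, P., Hendrikx, H., Massouli\'e, L., Taylor, A.: A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644 (2021)

\bibitem{GV} Golub, G.H., Varga, R.S.: Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math. \textbf{3}, 147--168 (1961)

\bibitem{JO} Jacobson, D.H., Oksman, W.: An algorithm that minimizes homogeneous functions of $N$ variables in $N+2$ iterations and rapidly minimizes general functions. J. Math. Anal. Appl. \textbf{38}, 535--552 (1972)

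\bibitem{KK} Knoll, D.A., Keyes, D.E.: Jacobian-free Newton--Krylov methods: a survey of approaches and applications. J. Comput. Phys. \textbf{193}, 357--397 (2004)

\bibitem{LRP} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. \textbf{26}, 57--95 (2016)

\bibitem{Minty} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. \textbf{29}, 341--346 (1962)

\bibitem{Nem} Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity \textbf{8}, 153--175 (1992)

\bibitem{Lex} Nesterov, Y.: Lexicographic differentiation of nonsmooth functions. Math. Program. \textbf{104}, 669--700 (2005)

\bibitem{Orvieto} Orvieto, A.: Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227 (2026)

\bibitem{PS} Pokutta, S., Stellato, B.: The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125 (2026)

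\bibitem{Polyak} Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. \textbf{4}(5), 1--17 (1964)

\bibitem{ITEM} Taylor, A., Drori, Y.: An optimal gradient method for smooth strongly convex minimization. Math. Program. \textbf{199}, 557--594 (2023)

\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. \textbf{161}, 307--345 (2017)

\bibitem{TM} Van Scoy, B., Freeman, R.A., Lynch, K.M.: The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. \textbf{2}, 49--54 (2018)

\bibitem{C2M} Van Scoy, B., Lessard, L.: The fastest known first-order method for minimizing twice continuously differentiable smooth strongly convex functions. arXiv:2506.01168 (2025)

\end{thebibliography}
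\end{document}
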